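# Sharp Bounds on the Number of Action Networks in Adaptive Dynamic Programming for Undiscounted Optimal Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— Error bounds for undiscounted adaptive dynamic programming assume that the action network is greedy up to a small relative error. In this paper, we study when networks of reasonable size can have this property. We consider discrete-time $L$-Lipschitz systems on an $n$-dimensional cube, with bounded inputs and under the Lincoln–Rantzer cost assumption, and let the critic choose among several static continuous actors. For fixed dimensions, cost parameters, and accuracy, $n+1$ networks of size polynomial in $L$ give nearly optimal control outside any prescribed neighborhood of the origin, whereas $n$ continuous actors may be unable to stabilize. If a continuous nearly optimal policy exists, then $\lfloor n/2\rfloor+1$ networks of polynomial size suffice. With one fewer, stabilization can require exponential Lipschitz constants and, for ReLU networks of bounded depth, exponential size. With a single network, there is no computable size bound at all. This holds for ReLU, tanh, and logistic networks of any depth, on planar systems with five inputs that have a continuous nearly optimal policy and for which two networks of size $O(L^7)$ suffice. The absence of a computable bound extends to the stabilization of input-affine systems with one input and eight states.**

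***Index Terms*— Action networks, adaptive dynamic programming (ADP), approximation errors, neural networks, nonlinear systems, optimal control, topological obstructions, undecidability.**

## I. Introduction

Adaptive dynamic programming (ADP) represents the value function by a critic network and the control policy by an action network [1]. In undiscounted problems, no discount factor damps the errors of these networks. Lincoln and Rantzer [2] and Rantzer [3] showed that it is enough for the optimal cost-to-go to be at most $\lambda$ times the utility of the preceding step. Liu and Wei [4] applied this idea to value iteration with approximation errors. Liu, Li, and Wang [5] assigned separate relative errors to the critic and the actor. They proved that value iteration approaches a neighborhood of the optimum when the product of the two upper error factors is below $1+1/\lambda$. Heydari [6] and Guo *et al.* [7] gave further analyses of approximation errors.

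These results take the accuracy of the networks as a hypothesis. For a Lipschitz critic, approximation theory supplies the required network size. Size bounds for actors are available for special policies, such as the model predictive control laws studied by Li and You [8]. In general, however, a minimizer does not inherit the regularity of the function being minimized.

It is known that a continuous actor may fail to exist. Brockett [9] found the classical obstruction in continuous time. Sontag [10] reduced inverse problems to discrete-time stabilization, and showed that networks with one hidden layer can fail where threshold networks with two hidden layers succeed. A recent example in [11] excludes continuous actors with a small uniform greedy error. One remedy is to patch continuous laws together, as Ancona and Bressan [12] did. In topology, the least number of patches is the genus of Schwarz [13], which Farber [14] applied to motion planning. These works concern existence. They do not determine how large the actors must be, even under the usual ADP hypothesis that a continuous admissible policy exists.

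In this paper, we allow $k$ continuous actors and let the critic select the best proposal at each state. Standard ADP is the case $k=1$. For fixed dimensions, cost parameters, and accuracy, and outside a prescribed neighborhood of the origin, we obtain three worst case results for $L$-Lipschitz systems.

1. Exactly $n+1$ actors are needed in general, and they can have size polynomial in $L$ (Theorems 3 and 4).
2. If a continuous nearly optimal policy exists, exactly $\lfloor n/2\rfloor+1$ ReLU networks of bounded depth and polynomial size are needed. The lower bound uses $5\lfloor n/2\rfloor$ inputs (Theorems 3 and 5).
3. Under the same hypothesis, the smallest single stabilizing ReLU, tanh, or logistic network can be larger than any computable function of $L$, already with two states, five inputs, and $\lambda\le2$ (Theorem 6).

The third result is the main one. Justifying a single action network by universal approximation cannot lead to an effective size bound in terms of $L$, $\lambda$, the accuracy, and the dimensions.

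Several tools are borrowed. The counts $n+1$ and $\lfloor n/2\rfloor+1$ parallel Schwarz's bounds for fibrations with nonempty and connected fibers [13], and shifted grids go back to Kolmogorov [15]. Iterated degree-two maps give exponential lower bounds in computational topology [16]. Nabutovsky [17] derived noncomputable geometric complexity from unsolvable problems, and Franek and Krčál [18] used topological undecidability for robust systems of equations. Stability questions for hybrid systems are also undecidable [19], but there the difficulty lies in long trajectories. Our planar systems can be steered to the origin in one step.

Section II formulates the problem, and Section III proves the upper bounds. Section IV shows that both counts are sharp. Section V treats a single action network, and Section VI concludes.

We write $I=[-1,1]$ and $a_+=\max\{a,0\}$. The maximum norm is $|\cdot|$ and the Euclidean norm is $\|\cdot\|$. Distances and Lipschitz constants refer to the maximum norm. The map $\operatorname{sat}(x,c)$ clips every coordinate to $[-c,c]$, and $\operatorname{sat}(x)=\operatorname{sat}(x,1)$. Scalars are added to vectors coordinatewise.

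## II. Problem Formulation

Consider the system

$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\Omega=I^n,\quad u_t\in I^m, \tag{1}$$

where $f:\Omega\times I^m\to\Omega$ is $L$-Lipschitz, $L\ge1$, and $f(0,0)=0$. The utility is $U(x,u)=x^TQx+u^TRu$ with $Q$ and $R$ positive definite. Let $q$ be the least eigenvalue of $Q$, and let $\Omega_r=\{x\in\Omega:|x|\ge r\}$.

The optimal value $V^*(x)$ is the infimum of $\sum_{t\ge0}U(x_t,u_t)$ over all input sequences with $x_0=x$. The cost of a policy $\mu:\Omega\to I^m$ is $V^\mu$. Define

$$H_V(x,u)=U(x,u)+V(f(x,u)),$$

$$\mathcal T_\mu V(x)=H_V(x,\mu(x)),\qquad \mathcal TV(x)=\inf_uH_V(x,u).$$

*Assumption 1:* For some $0<\lambda<\infty$, we have $V^*(f(x,u))\le\lambda U(x,u)$ for all $x$ and $u$.

Put $\rho=\lambda/(1+\lambda)$. Under Assumption 1, $V^*=\mathcal TV^*$ is bounded, and value iteration from zero satisfies [3], [5, Th. 1]

$$(1-\rho^i)V^*\le\mathcal T^i0\le V^*. \tag{2}$$

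*Definition 1:* A *network* is an acyclic collection of neurons, each applying an activation to an affine function of the inputs and earlier neurons. Its outputs are affine functions of the same variables. Its *size* is the number of neurons, and its *depth* is the length of the longest chain of neurons. Weights are arbitrary real numbers. The output of an action network is clipped to $I^m$.

*Definition 2:* An *actor* is a continuous map $\Omega\to I^m$. A *committee* is a list $\Pi=(\pi_1,\dots,\pi_k)$ of actors. With a critic $V$, the committee policy applies a proposal that attains

$$\mathcal T_\Pi V(x)=\min_jH_V(x,\pi_j(x)).$$

The committee *stalls* if some $x\in\Omega_{1/2}$ satisfies $f(x,\pi_j(x))=x$ for every $j$.

A committee that stalls cannot stabilize (1) under any switching rule. The actor error condition of [5, eq. (17)] is the case $k=1$ of

$$\mathcal T_\Pi V\le\sigma\,\mathcal TV. \tag{3}$$

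## III. Committees of Polynomial Size

Section III-A constructs the networks, and Section III-B derives their error bounds.

### A. Neural Network Construction

The following approximation result requires no modulus of continuity.

*Theorem 1:* Let $\mu:\Omega\to I^m$ be any map and $N$ a positive integer. There is a committee of $k$ ReLU networks of depth three such that, for every $x\in\Omega$, some index $j$ and some $x'\in\Omega$ satisfy

$$|x-x'|\le1/N,\qquad|\pi_j(x)-\mu(x')|\le1/N. \tag{4}$$

With $C$ depending only on $n$ and $m$, one can take:

(a) $k=n+1$, sizes at most $CN^n$, and Lipschitz constants at most $CN$;

(b) if $\mu$ is continuous, $k=\lfloor n/2\rfloor+1$, sizes at most $CN^{n+m}$, and Lipschitz constants at most $CN^{m+1}$.

*Proof:* Let $\delta=1/N$ and extend $\mu$ to $\mathbb R^n$ as $\mu\circ\operatorname{sat}$. For $j=1,\dots,k$, let $\Lambda_j=\delta(\mathbb Z+j/k)$. The *transition intervals* of $\Lambda_j$ are the open intervals of length $\delta/k$ centered halfway between its consecutive points. Those belonging to different $j$ are disjoint.

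Let $c_j$ be the continuous function that rounds to $\Lambda_j$ outside these intervals and is affine on each of them. Apply it coordinatewise. Each coordinate of $x$ is in transition for at most one $j$.

In case (a), some $j$ therefore has no coordinate in transition, and $c_j(x)$ is a vertex of the grid $\Lambda_j^n$. In case (b), we have $2k>n$. Hence, some $j$ has at most one coordinate in transition, and $c_j(x)$ is a vertex or lies on an edge. That vertex or edge lies within $\delta$ of $x$. We only need the part of the grid in $[-2,2]^n$.

In case (a), put $M=1$, call the vertices *nodes*, and give each node $v$ the value $a_v=\mu(v)$.

In case (b), cover $I^m$ by the $M=(2N+1)^m$ closed boxes of half-width $\delta/2$ centered at $\delta\mathbb Z^m\cap I^m$. For a vertex $v$, let $a_v$ be the center of a box containing $\mu(v)$. For an edge $E=[v,v']$, the set $\mu(E)$ is connected, so the boxes meeting it have a connected intersection graph. Choose a path without repetitions from the box of $a_v$ to that of $a_{v'}$. It has at most $M$ boxes, and the polygon through their centers stays within $\delta$ of $\mu(E)$. Divide $E$ into $M$ equal parts and call the division points nodes. Assign the successive centers to them, repeating the last as needed.

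In both cases, define

$$\pi_j(x)=\operatorname{sat}\Bigg(\sum_{\text{nodes }p}a_p\Big(1-\frac M\delta\sum_{i=1}^n|c_j(x_i)-p_i|\Big)_+\Bigg). \tag{5}$$

All nodes lie in a grid of spacing $\delta/M$. When $c_j(x)$ lies between two consecutive nodes of an edge, only their terms can be nonzero, and (5) interpolates their values linearly. This proves (4), with $x'$ the clipping of a point of that vertex or edge.

One layer computes $c_j$, one the absolute values, and one the positive parts. There are at most $CMN^n$ nodes. At most $2^n$ terms are nonzero at any point, and $c_j$ is $k$-Lipschitz, so $\pi_j$ is $CMN$-Lipschitz. ■

### B. Error Bounds for the Committee Policy

*Theorem 2:* Let $V\ge0$, let $H_V$ be $\ell$-Lipschitz, and let $\varepsilon>0$ and $0<r\le1$. Put $N=\lceil2\ell/(\varepsilon qr^2)\rceil$.

(a) Some committee as in Theorem 1(a) satisfies $\mathcal T_\Pi V\le(1+\varepsilon)\mathcal TV$ on $\Omega_r$.

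(b) If a continuous policy satisfies $\mathcal T_\mu V\le\sigma\mathcal TV$ on $\Omega$, some committee as in Theorem 1(b) satisfies $\mathcal T_\Pi V\le\sigma(1+\varepsilon)\mathcal TV$ on $\Omega_r$.

*Proof:* In case (a), take $\sigma=1$ and any greedy policy $\mu$. The function $\mathcal TV$ is $\ell$-Lipschitz. By (4),

$$\mathcal T_\Pi V(x)\le H_V(x',\mu(x'))+\ell/N\le\sigma\mathcal TV(x)+2\sigma\ell/N.$$

On $\Omega_r$, we have $\mathcal TV\ge qr^2$, which gives both claims. ■

*Theorem 3:* Let Assumption 1 hold, let $1\le\sigma<\kappa<1+1/\lambda$, and let $0<r\le1$. There are a ReLU critic and $n+1$ ReLU actors of depth three whose committee policy $\pi$ satisfies

$$\mathcal T_\pi V^*\le\kappa V^*\quad\text{on }\Omega_r. \tag{6}$$

If some continuous policy has $V^\mu\le\sigma V^*$, then $\lfloor n/2\rfloor+1$ actors suffice. All sizes and Lipschitz constants are at most $C(L/r)^a$, where $C$ and $a$ depend only on $n,m,Q,R,\lambda,\sigma,\kappa$.

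Every closed-loop trajectory reaches $\{|x|<r\}$ at a finite first time $T$, and

$$V^*(x_t)\le(\rho\kappa)^tV^*(x_0)\quad(t\le T),\qquad\sum_{t<T}U(x_t,u_t)\le\frac{\kappa V^*(x_0)}{1+\lambda-\kappa\lambda}.$$

*Proof:* Choose $\varepsilon$ with $\sigma(1+\varepsilon)^4=\kappa$. By (2), some $i$ depending only on $\lambda$ and $\varepsilon$ gives $V\le V^*\le(1+\varepsilon)V$ for $V=\mathcal T^i0$. By induction, $V$ and $H_V$ are Lipschitz with constant $\ell=\operatorname{Lip}(U)(1+L+\dots+L^i)$.

If $V^\mu\le\sigma V^*$, then

$$\mathcal T_\mu V\le V^\mu\le\sigma\mathcal TV^*\le\sigma(1+\varepsilon)\mathcal TV.$$

In either case, Theorem 2 therefore gives $\mathcal T_\Pi V\le\sigma(1+\varepsilon)^2V^*$ on $\Omega_r$.

Use the critic $\hat V(x)=\min_v\{V(v)+\ell|x-v|\}$, where $v$ ranges over a grid of $\Omega$ with spacing at most $\varepsilon qr^2/(4\ell)$. It is a ReLU network of the stated size, and $|\hat V-V|\le\varepsilon qr^2/2$. On $\Omega_r$,

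$$\mathcal T_\pi V^*\le(1+\varepsilon)\mathcal T_\pi V\le(1+\varepsilon)(\mathcal T_\Pi V+\varepsilon qr^2)\le\kappa V^*.$$

Let $x^+$ be the successor of $x\in\Omega_r$. Assumption 1 gives

$$V^*(x^+)\le\rho\,(U+V^*(x^+))\le\rho\kappa V^*(x).$$

Since $\rho\kappa<1$ and $V^*\ge qr^2$ on $\Omega_r$, the time $T$ is finite. With $\beta=\kappa/(1+\lambda-\kappa\lambda)$, the same inequalities give

$$U+\beta V^*(x^+)\le(1+(\beta-1)\rho)\kappa V^*(x)=\beta V^*(x).$$

Summing over $t<T$ completes the proof. ■

*Remark 1:* The committee policy may be discontinuous, but $\mathcal T_\Pi V$ is Lipschitz whenever $V$ is. The next critic thus has a Lipschitz target. With $n+1$ actors, the output weights in (5) are simply greedy inputs at the grid vertices. With $\lfloor n/2\rfloor+1$ actors, the construction uses $\mu$, and we claim no efficient training method.

## IV. Lower Bounds for Committees

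Section IV-A introduces a family of systems and shows that $n$ actors can fail. Section IV-B proves an exponential bound for $\lfloor n/2\rfloor$ actors.

### A. Systems Without a Continuous Stabilizing Policy

We encode a selection problem in a control system, in the spirit of [10]. Let $Z\subset I^n\times I^m$ be closed and project onto $I^n$. A *selection* is a map $e:I^n\to I^m$ whose graph lies in $Z$. For $h,\varepsilon\in(0,1]$, define the system $\Sigma(Z,h)$ by

$$\varphi(x,u)=\min\Big\{1,\ (4|x|-1)_+,\ h^{-1}\operatorname{dist}\big((\operatorname{sat}(4x-3),u),Z\big)\Big\},$$

$$f(x,u)=\operatorname{sat}(x,\varphi(x,u)),\qquad U(x,u)=\|x\|^2+\frac{\varepsilon}{16m}\|u\|^2. \tag{7}$$

The dynamics are $L$-Lipschitz with $L=4/h$. They do not depend on $\varepsilon$, which may be arbitrarily small in Theorems 4–6.

*Lemma 1:* The system $\Sigma(Z,h)$ has the following properties.

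(a) For any selection $e$, the policy $\mu(x)=\min\{1,4|x|\}\,e(\operatorname{sat}(4x-3))$ reaches the origin in one step, and

$$\|x\|^2\le V^*(x)\le V^\mu(x)\le(1+\varepsilon)\|x\|^2. \tag{8}$$

It is continuous if $e$ is. Assumption 1 holds with $\lambda=1+\varepsilon$.

(b) Given a committee, put $e_j(y)=\pi_j((y+3)/4)$. Unless

$$\min_j\operatorname{dist}\big((y,e_j(y)),Z\big)<h\quad\text{for all }y\in I^n, \tag{9}$$

some $x\in\Omega_{1/2}$ has $\varphi(x,\pi_j(x))=1$ for all $j$, and the committee stalls.

*Proof:* At $u=\mu(x)$, the second entry of $\varphi$ vanishes if $|x|\le1/4$, and the third vanishes otherwise. Also $\|\mu(x)\|^2\le16m\|x\|^2$, which gives (8). Assumption 1 follows from $\|f(x,u)\|\le\|x\|$. For (b), take $x=(y+3)/4\in[1/2,1]^n$, where $y$ violates (9). ■

*Remark 2:* At a stalled state, (8) gives $\mathcal T_\Pi V^*\ge\|x\|^2+V^*\ge(1+1/\lambda)V^*$. Thus (3) fails throughout the range $\sigma<1+1/\lambda$ of [5], even with the exact critic.

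*Theorem 4:* For every $n$, there is a system $\Sigma(Z,2^{-n})$ with one input on which every committee of $n$ actors stalls.

*Proof:* Divide $I^n$ into its $2^n$ closed orthants $P$. Choose numbers $a_P\in I$ more than $2h$ apart, where $h=2^{-n}$, and let $Z=\bigcup_PP\times\{a_P\}$. If (9) holds, the relatively open sets

$$O_{j,P}=\{y:\operatorname{dist}((y,e_j(y)),P\times\{a_P\})<h\}$$

cover $I^n$. None meets two opposite faces. By Lebesgue's covering theorem [20], any such finite cover has a point lying in $n+1$ sets. For fixed $j$, however, the sets $O_{j,P}$ are disjoint. This is a contradiction. ■

### B. Systems With a Continuous Nearly Optimal Policy

*Theorem 5:* Let $n\ge2$, $k=\lfloor n/2\rfloor$, and $m=5k$. There is $c=c(n)>0$ with the following property. For every sufficiently large integer $s$, some system (7) with $L=1600s$ has a continuous policy satisfying (8), while every committee of $k$ actors that does not stall satisfies both of the following.

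(a) At least one actor is not $2^{cs}$-Lipschitz.

(b) If the actors are ReLU networks of depth at most $D\ge1$ and size at most $W\ge1$, then $W\ge c\,2^{cs/D}$.

*Proof:* The idea is to build a loop that can be contracted only by covering a certain disc $2^s$ times.

*Step 1: The system.* Write points of $\mathbb R^5$ as $(\xi,z_0,z_1)\in\mathbb R\times\mathbb C^2$, and read subscripts of $z$ modulo two. Let $\gamma(y)=(0,y,0)$ for $y\in I^2\subset\mathbb C$. Let $K$ be the union of:

- the annulus $\{\gamma(y):1/2\le|y|\le1\}$;
- for $0\le i<s$, the points with $\xi=i+\tau$, $z_i=(1-\tau)\zeta$, and $z_{i+1}=\tau\zeta^2$, where $0\le\tau\le1$ and $\|\zeta\|=1$;
- the disc with $\xi=s$, $\|z_s\|\le1$, and $z_{s+1}=0$.

With $A=\operatorname{diag}(s,1,1,1,1)$, put

$$Z_1=\{(y,u)\in I^2\times I^5:Au\in K,\text{ and }|y|\le1/2\text{ or }Au=\gamma(y)\}.$$

The inner boundary of the annulus is contractible in $K$: move it to the unit circle, slide it through the $s$ stages, and contract it in the disc. Hence, $Z_1$ has a continuous selection. So does the product $Z$ of $k$ copies of $Z_1$. If $n$ is odd, the last state coordinate is unconstrained, and we fix it below. Take $h=1/(400s)$.

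*Step 2: An almost closed form.* Choose a smooth $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,1/3]$ and one on $[2/3,\infty)$. On the $1/100$-neighborhood of $K$, define

$$\omega=\begin{cases}2^{-i}\chi(2\|z_i\|)\,d\arg z_i,&|\xi-i|\le1/3,\\[2pt]2^{-i}d\arg z_i+2^{-i-1}d\big(\chi(\xi-i)\alpha_i\big),&1/3\le\xi-i\le2/3,\end{cases}$$

where $\alpha_i$ is the principal argument of $z_{i+1}/z_i^2$.

In the second region, both moduli exceed $0.3$ and $|\alpha_i|<0.2$. Thus $\alpha_i$ is smooth, and $d\alpha_i=d\arg z_{i+1}-2\,d\arg z_i$. In the first region, $\chi(2\|z_i\|)=1$ except near the final disc. The formulas therefore join smoothly, and $d\omega=0$ except near that disc, where its coefficients are $O(2^{-s})$.

Multiply $\omega$ by a smooth cutoff that is supported in this neighborhood, equals one within $1/200$ of $K$, and has gradient bounded independently of $s$. We obtain a smooth form on $\mathbb R^5$ and an absolute constant $C_0$ with

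$$|d\omega|\le C_0\text{ everywhere},\qquad|d\omega|\le C_02^{-s}\text{ within }1/200\text{ of }K. \tag{10}$$

Its integral around $\gamma(\partial I^2)$ is $2\pi$.

*Step 3: An integral identity.* Suppose that Lipschitz actors satisfy (9). Write $y=(y^1,\dots,y^k)$ with $y^j\in\mathbb R^2$, and let $g_j(y)$ be $A$ times the $j$th block of $e_j(y)$. For each $y\in I^{2k}$, some $j$ has $g_j(y)$ within $1/400$ of $K$. If $|y^j|=1$, that same $j$ also satisfies $|g_j(y)-\gamma(y^j)|<1/200$.

On $X=[-2,2]^{2k}$, write $\bar y=\operatorname{sat}(y)$ and define

$$G_j(y)=\gamma(\bar y^j)+\operatorname{sat}\big(g_j(\bar y)-\gamma(\bar y^j),\ 2s(2-|y^j|)\big).$$

This equals $g_j(\bar y)$ when $|y^j|\le1$, and equals $\gamma(\bar y^j)$ when $|y^j|=2$. It is never farther from $\gamma(\bar y^j)$ than $g_j(\bar y)$ is. Consequently, at every $y\in X$, some $G_j(y)$ is within $1/200$ of $K$.

Let $G=(G_1,\dots,G_k)$, and let $\Theta$ be the closed $2k$-form on $(\mathbb R^5)^k$ obtained by wedging one copy of $d\omega$ from each factor. Deform $G$ linearly to the map $y\mapsto(\gamma(\bar y^1),\dots,\gamma(\bar y^k))$. On the boundary part $|y^j|=2$, the $j$th block stays on a curve, so the pullback of $\Theta$ vanishes there throughout the deformation. Stokes' theorem for Lipschitz maps and Fubini's theorem give

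$$\int_XG^*\Theta=(2\pi)^k. \tag{11}$$

*Step 4: The bounds.* Below, $C$ denotes constants depending only on $n$. By (10), each of the $10^k$ coefficients of $\Theta$ is at most $C_0^k2^{-s}$ on $G(X)$. By (11), some map $F$ consisting of $2k$ coordinates of $G$ satisfies

$$2^s\le C\int_X|\det\nabla F|. \tag{12}$$

If all actors are $\ell$-Lipschitz, the right side is at most $C(s(\ell+1))^{2k}$. This proves (a).

In case (b), $F$ is a ReLU network of size at most $CW$ and depth at most $D+C$. Each layer cuts each existing affine region by at most $CW$ hyperplanes, so there are at most $(CW)^{2k(D+C)}$ regions. On each, $F$ is singular or injective, and its image lies in $[-s,s]^{2k}$. Each region thus contributes at most $(2s)^{2k}$ to the integral. Hence,

$$2^s\le C(2s)^{2k}(CW)^{2k(D+C)},$$

which proves (b). ■

## V. Lower Bounds for a Single Action Network

Section V-A proves the main result for planar systems, and Section V-B transfers it to input-affine systems. In this section, networks may mix ReLU, tanh, and logistic activations and may have any depth.

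### A. Planar Systems

We use three classical facts.

1. There is a finitely presented group whose word problem is undecidable (the Novikov–Boone theorem [21]).
2. In a finite presentation, the *area* of a word representing the identity is the least number of conjugates of relators and their inverses whose product equals the word in the free group. If the area is bounded by a computable function of word length, the word problem is decidable [22].
3. Consider two equations on $\mathbb R^2$ that are polynomial in the variables and in the functions of a Pfaffian chain. Their number of nondegenerate solutions is bounded by an explicit function of the chain length and the degrees, independently of the coefficients (Khovanskii [23]).

As in [24], the neurons of a tanh or logistic network of size $W$ form a Pfaffian chain of length $W$ and degree at most $2W$. That is, the partial derivatives of each neuron are polynomials of at most that degree in itself and earlier neurons.

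*Lemma 2:* There is a computable increasing function $M$ with the following property. If $F:\mathbb R^2\to\mathbb R^2$ is a network of size at most $W$, almost every point has at most $M(W)$ preimages, and $F$ is a local diffeomorphism at each of them.

*Proof:* Replace each ReLU by zero or by the identity. This gives at most $2^W$ analytic networks. Let $E$ be the union of the zero sets of all their preactivations that do not vanish identically. It is a null set. By induction over the neurons, $F$ agrees locally with one of these networks at every point outside $E$.

Since $F$ is Lipschitz, $F(E)$ is null. By Sard's theorem, almost every point outside $F(E)$ is a regular value of all the analytic networks. Apply fact 3 to each of them. ■

*Theorem 6:* Consider the systems (7) with $n=2$, $m=5$, rational $h$, and $Z$ a finite union of rational polytopes. Their dynamics are piecewise affine.

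(a) For every computable $B:\mathbb N\to\mathbb N$, one of these systems, with integer $L$, has a continuous policy satisfying (8), although every single action network of size at most $B(L)$ stalls.

(b) No algorithm decides whether a given system of this class has a continuous stabilizing policy.

*Proof:* We turn a stabilizing actor into a certificate that a word represents the identity.

*Step 1: A fixed complex.* Let $K$ be a connected finite two-dimensional simplicial complex whose fundamental group is the group in fact 1. Embed it in $(-1/2,1/2)^5$ with rational vertices in general position. We use the presentation whose generators are the edges outside a spanning tree and whose relators are the boundaries of the triangles $\Delta$.

Let $P_\Delta$ be the orthogonal projection onto the plane of $\Delta$. There are $\eta\in(0,1/2)$, small open discs $D_\Delta$ around the barycenters, and a retraction $\Phi$ of the $\eta$-neighborhood of $K$ onto $K$ such that:

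- $\Phi=P_\Delta$ on $\Phi^{-1}(D_\Delta)$;
- no point within $\eta$ of the edges of $K$ is mapped into a disc $D_\Delta$.

To obtain these, take any neighborhood retraction. Near the barycenter of $\Delta$, both it and $P_\Delta$ take values in $\Delta$, so we can interpolate linearly to make it equal $P_\Delta$ on a smaller neighborhood. Then decrease the discs and $\eta$.

*Step 2: The systems.* A word $w$ of length $p\ge1$ determines a closed edge path $\gamma_w:\partial I^2\to K$. We parametrize it piecewise affinely, with rational data and Lipschitz constant $O(p)$. Put

$$Z_w=\{(y,u)\in I^2\times K:|y|\le1/2\text{ or }u=\gamma_w(\operatorname{sat}(2y))\}.$$

Take $h=1/(Cp)$, where $C$ is a fixed large integer. For one actor, condition (9) then implies

$$\operatorname{dist}(e_1(y),K)<\eta\text{ on }I^2,\qquad|e_1(y)-\gamma_w(\operatorname{sat}(2y))|<\eta\text{ on }\partial I^2. \tag{13}$$

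The system $\Sigma(Z_w,h)$ is computable from $w$, and $L=4Cp$.

If $w$ represents the identity, a contraction of $\gamma_w$ fills the inner square and gives a continuous selection. Lemma 1 then gives a continuous stabilizing policy satisfying (8).

Conversely, suppose that an actor satisfies (9), and put $g=\Phi\circ e_1:I^2\to K$. Apply $\Phi$ to the straight segments between the two boundary loops in (13). This gives a homotopy from $g|_{\partial I^2}$ to a reparametrization of $\gamma_w$ that avoids every $D_\Delta$. Since $g$ is defined on the whole square, $w$ represents the identity. This proves (b).

*Step 3: Network size bounds area.* Suppose that the actor is a network of size at most $W$. By (13), its output clipping is inactive on the region concerned. On $g^{-1}(D_\Delta)$, we have $g=P_\Delta\circ e_1$. By Lemma 2, we can choose $c_\Delta\in D_\Delta$ with at most $M(W)$ preimages under $g$. They lie in the interior of $I^2$, and $g$ is a local homeomorphism at each.

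Remove all points $c_\Delta$ from $K$ and their preimages from $I^2$. In the punctured square, the boundary is a product of conjugates of small loops, one around each puncture. The image of each small loop winds once, positively or negatively, around some $c_\Delta$.

The punctured complex deformation retracts onto the edges of $K$, whose fundamental group is the free group of our presentation. Under this retraction, each small loop becomes a conjugate of a relator or its inverse. If $K$ has $J$ triangles, it follows that

$$\operatorname{Area}(w)\le JM(W). \tag{14}$$

Suppose that, for every $w$ representing the identity, some network of size at most $B(4Cp)$ satisfied (9). Then (14) would bound the area by a computable function of $p$, contradicting facts 1 and 2. For some such $w$, therefore, every network of that size violates (9). Lemma 1(b) proves (a). ■

*Remark 3:* On the systems in Theorem 6(a), the critic $V(x)=\|x\|^2$ is accurate to a factor $1+\varepsilon$, and $H_V$ is $O(L)$-Lipschitz. For fixed $\varepsilon$ and $r$, Theorem 2 achieves (6) with $\kappa=(1+\varepsilon)^3$ using two networks of size $O(L^7)$, or three of size $O(L^2)$. The lower bound thus arises from requiring one continuous actor. It persists with a simple critic, a fixed dimension, and a one-step horizon.

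### B. Input-Affine Systems With One Input

Much of the ADP literature assumes that the input enters affinely. This does not restore a computable bound.

*Theorem 7:* There is an absolute constant $\lambda$ with the following property. For every computable $B$, there is an $L'$-Lipschitz input-affine system (1), with $n=8$, $m=1$, and integer $L'$, such that:

(a) Assumption 1 holds with identity cost matrices, and a continuous policy reaches the origin from every state within 18 steps;

(b) every action network of size at most $B(L')$ produces a nonzero periodic orbit.

*Proof:* Take a planar system from the proof of Theorem 6(a), with its function $\varphi$ and continuous policy $\mu$. Add a register $z\in I^5$ and a clock $\tau\in I$. Define

$$b=\big(1-24\operatorname{dist}(\tau,\{1/6,2/6,\dots,1\})\big)_+,\qquad a=\min\{1,(12\tau-5/2)_+\},$$

$$g=\min\{b,\max\{a,\varphi(x,z)\}\},\qquad d=\min\{b,1-a,\varphi(x,z)\}.$$

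With scalar input $v$, the new dynamics are

$$x^+=\operatorname{sat}(x,(2g-1)_+),\quad z^+=a\,(z_2,\dots,z_5,v),\quad\tau^+=\max\{\tau-1/6,\min\{1,2d\}\}.$$

They are affine in $v$ and Lipschitz with $L'=2L+48$. Starting from $\tau=1$, five steps load the register and leave $x$ unchanged. In the sixth step, $\varphi(x,z)=0$ sends the state to zero, and $\varphi(x,z)=1$ sends it to $(x,0,1)$.

For (a), use the policy

$$v=\sum_{i=1}^5(1-|6\tau-7+i|)_+\,\mu_i(x),$$

which loads $z=\mu(x)$ when started at $\tau=1$. Whenever $x^+\ne0$, we have $b>0$ and hence $a\in\{0,1\}$. If $a=1$, the clock drops by $1/6$. If $a=0$, then $d=g>1/2$ and $\tau^+=1$. Within six steps, therefore, $x=0$ or $\tau=1$. Within six more, $x=0$. After that $d=v=0$, and six further steps clear $z$ and $\tau$.

We have $|v|\le4|x|$, and $d>0$ requires $|x|>1/4$. All states and inputs on this trajectory are thus bounded by four times the norm of the initial state. For an arbitrary input, also $|(x^+,z^+,\tau^+)|\le4|(x,z,\tau,v)|$. These bounds give Assumption 1 with an absolute $\lambda$.

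For (b), run a network of size $W$ from $(x,0,1)$. After five steps, the register contains $\pi(x)$, where $\pi$ is a network of size at most $5W+10$. Choose the planar system for the computable function $L\mapsto5B(2L+48)+10$. If $W\le B(L')$, then $\pi$ violates (9). By Lemma 1(b), $\varphi(x,\pi(x))=1$ for some $x\ne0$, so $(x,0,1)$ has period six. ■

## VI. Conclusion

In this paper, we studied when the relative actor error assumed in undiscounted ADP can be attained. For Lipschitz systems under Assumption 1, outside a neighborhood of the origin, the worst case number of actors is $n+1$. When a continuous nearly optimal policy exists, the worst case number of ReLU actors of bounded depth and polynomial size is $\lfloor n/2\rfloor+1$. For one ReLU, tanh, or logistic network, no computable size bound exists, even for planar systems on which a second actor makes the size polynomial.

The degrees of our polynomial bounds grow with the dimensions, so they do not remove the curse of dimensionality. The lower bounds concern constructed systems and static actors. It remains open whether unrestricted depth permits polynomial size for $2\le k\le\lfloor n/2\rfloor$ when a continuous nearly optimal policy exists.
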